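\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\fd}{fd}
\DeclareMathOperator{\id}{id}
\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{(\mathcal{K})}

\begin{document}

\title{Injectivity and flatness in dual pairs:\\ one lemma for both directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(E,E')$ be a dual pair of semitopological modules over a Noetherian
real or complex algebra, satisfying the closed image condition $\K$.
Bourl\`{e}s proved that $E$ is flat when $E'$ is injective, and that $E'$ is
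$1$-injective when $E$ is flat. We show that these two assertions are one
short lemma, read from $E'$ to $E$ and from $E$ to $E'$. The lemma is proved
by solving a finite system of linear equations. Neither polars nor the
bipolar theorem are needed.
\end{abstract}

\section{Introduction}

Lambek \cite{Lambek} proved that a module is flat exactly when its character
module is injective. The work of Ehrenpreis, Malgrange and Palamodov (see
\cite{Palamodov}) exhibits the same pattern for the pairs
$(\mathcal{D},\mathcal{D}')$, $(\mathcal{S},\mathcal{S}')$ and
$(\mathcal{E}',\mathcal{E})$ over $\mathbb{C}[\partial_1,\dots,\partial_n]$,
but Shankar \cite{Shankar} showed that the continuous dual of a flat module
can fail to be injective. What survives, under a closed image condition, is
the theorem of Bourl\`{e}s (\cite{Bourles}, Theorem 11), which is
Theorem~\ref{th-main} below.

The only proof of it that we know is the original one. It treats the two
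implications separately. It relies on the polar formulas for kernels and
images (\cite{Bourles}, Lemma 4(iv)), on two density statements derived from
them and from the bipolar theorem (Lemma 7), and on a closedness statement
for injective modules (Lemma 10(i)).

Here a single lemma replaces all of these. The asymmetry between ``flat'' and
``$1$-injective'' disappears once one starts, on either side, from an exact
sequence of \emph{three} maps; so only one implication has to be proved. Its
proof uses nothing about topological vector spaces beyond the definition of
the weak topology.

The ingredients are not new, and we claim only the simplification. Proving
that an image is both dense and closed, the latter because it is the next
kernel, is the strategy of \cite{Bourles}. Transposition of complexes with
closed images goes back to Serre \cite{Serre} for Fr\'{e}chet spaces; see also
Johnson (\cite{Johnson}, Corol.~1.3) for Banach spaces and Lykova
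\cite{Lykova} for extensions. Interpolation at finitely many vectors is a
classical device of weak duality. None of these works is used in the proof.

\section{Preliminaries}

\begin{notation}
Throughout, $\mathbf{k}$ is $\mathbb{R}$ or $\mathbb{C}$ and $\A$ is a unital
$\mathbf{k}$-algebra. We are given a right $\A$-module $E$, a left
$\A$-module $E'$, and a nondegenerate $\mathbf{k}$-bilinear form on
$E\times E'$ such that
\[
\langle x\,a,x'\rangle=\langle x,a\,x'\rangle
\qquad (x\in E,\ x'\in E',\ a\in\A).
\]
Rows in $E^{1\times k}$ are paired with columns in $(E')^{k}$ by summing over
the coordinates, and all these spaces carry their weak topologies.
\end{notation}

This is the dual pair of semitopological modules of \cite{Bourles}, except
that $\A$ is assumed there to be a Noetherian domain. A matrix
$P\in\A^{k\times r}$ defines two maps
\[
\bullet P:E^{1\times k}\to E^{1\times r},\ x\mapsto xP,
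\qquad
P\bullet:(E')^{r}\to(E')^{k},\ y\mapsto Py,
\]
which we call \emph{matrix maps}. They arise from
$\bullet P:\A^{1\times k}\to\A^{1\times r}$ through the functors
$E\otimes_{\A}-$ and $\Hom_{\A}(-,E')$ respectively. Each is the transpose of
the other. They are therefore continuous, and their kernels are closed.

\begin{notation}
If $X$ is either of the spaces $E^{1\times k}$, $(E')^{k}$, then $X'$ is the
other one, and $\langle x,y\rangle$ is the pairing of $x\in X$ with
$y\in X'$. The transpose of a matrix map $u$ is written $u'$, so that
$\langle ux,y\rangle=\langle x,u'y\rangle$.
\end{notation}

The next two notions are those of (\cite{Bourles}, Definitions 8(2) and 5).

\begin{definition}
(i) The pair $(E,E')$ is $\K$ over $\A$ if the transpose of every matrix map
with closed image has closed image.\newline
(ii) The module $E'$ is $1$-injective if, for every exact sequence
\begin{equation}
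\A^{1\times k_1}\xrightarrow{\bullet P_1}\A^{1\times k_2}
\xrightarrow{\bullet P_2}\A^{1\times k_3}
\xrightarrow{\bullet P_3}\A^{1\times k_4},
\label{seq-A}
\end{equation}
the following sequence is exact:
\begin{equation}
(E')^{k_3}\xrightarrow{P_2\bullet}(E')^{k_2}
\xrightarrow{P_1\bullet}(E')^{k_1}.
\label{seq-dual}
\end{equation}
\end{definition}

Apart from the definitions, we use one textbook fact, the ideal criterion for
flatness: $E$ is flat if and only if $\Tor_1^{\A}(E,\A/I)=0$ for every left
ideal $I$ of $\A$ (\cite{Weibel}, Prop.~3.2.4).

\section{From injectivity to flatness and back}

\begin{lemma}
\label{lemma-transpose}
Let $(E,E')$ be $\K$ over $\A$, and let
\[
X_1\xrightarrow{\ u\ }X_2\xrightarrow{\ v\ }X_3\xrightarrow{\ w\ }X_4
\]
be an exact sequence of matrix maps, between powers of $E$ or between powers
of $E'$. Then $\im v'=\ker u'$.
\end{lemma}

\begin{proof}
We have $u'v'=(vu)'=0$. Conversely, let $y\in\ker u'$. Given
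$x_1,\dots,x_m\in X_2$, consider the linear equations
\[
\langle vx_j,z\rangle=\langle x_j,y\rangle\qquad(1\le j\le m)
\]
in the unknown $z\in X_3'$. By linear algebra in $\mathbf{k}^m$, they have a
solution provided that every linear relation among the left-hand sides also
holds among the right-hand sides. By nondegeneracy, such a relation means that
$\sum c_jx_j\in\ker v=\im u$; and then $\sum c_j\langle x_j,y\rangle=0$,
because $u'y=0$. So a solution $z$ exists, and $v'z$ agrees with $y$ at
$x_1,\dots,x_m$. Hence every weak neighbourhood of $y$ meets $\im v'$. But
$\im v=\ker w$ is closed, so $\im v'$ is closed by $\K$. Thus $y\in\im v'$.
\end{proof}

\begin{theorem}[Bourl\`{e}s]
\label{th-main}
Let $(E,E')$ be $\K$ over $\A$.\newline
(1) If $\A$ is left Noetherian and $E'$ is injective, then $E$ is
flat.\newline
(2) If $E$ is flat, then $E'$ is $1$-injective.
\end{theorem}

\begin{proof}
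(1) Let $I$ be a left ideal. Since $\A$ is left Noetherian, $\A/I$ has a free
resolution which ends with a sequence (\ref{seq-A}). The functor
$\Hom_{\A}(-,E')$ is exact, so it turns (\ref{seq-A}) into an exact sequence
of the three maps $u=P_3\bullet$, $v=P_2\bullet$, $w=P_1\bullet$. By
Lemma~\ref{lemma-transpose},
\[
E^{1\times k_2}\xrightarrow{\bullet P_2}E^{1\times k_3}
\xrightarrow{\bullet P_3}E^{1\times k_4}
\]
is exact. This says that $\Tor_1^{\A}(E,\A/I)=0$, so $E$ is flat.

(2) The functor $E\otimes_{\A}-$ is exact, so it turns any exact sequence
(\ref{seq-A}) into an exact sequence of the three maps $u=\bullet P_1$,
$v=\bullet P_2$, $w=\bullet P_3$. By Lemma~\ref{lemma-transpose},
(\ref{seq-dual}) is exact.
\end{proof}

\section{Concluding remarks}

The proof is now complete. It does not require $\A$ to be a domain, and
part~(2) holds over any $\mathbf{k}$-algebra.

Lemma~\ref{lemma-transpose} applies equally well at any place in a
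resolution. Let $\A$ be left Noetherian, let $(E,E')$ be $\K$ over $\A$, and
resolve $M=\A/I$ by finitely generated free modules. For every $i\ge1$ the
lemma gives
\begin{align*}
\Ext^{i}_{\A}(M,E')=\Ext^{i+1}_{\A}(M,E')=0
&\ \Longrightarrow\ \Tor_{i}^{\A}(E,M)=0,\\
\Tor_{i}^{\A}(E,M)=\Tor_{i+1}^{\A}(E,M)=0
&\ \Longrightarrow\ \Ext^{i+1}_{\A}(M,E')=0.
\end{align*}
The flat dimension $\fd E$ and the injective dimension $\id E'$ can both be
tested on the modules $\A/I$ (\cite{Weibel}, \S4.1). Therefore
\[
\fd E\le\id E'\le\fd E+1,
\]
and Theorem~\ref{th-main} corresponds to the case $i=1$ above.

As Shankar's work \cite{Shankar} leads one to expect, the extra unit cannot be
removed. Take $\A=\mathbf{k}[t]$ acting by multiplication on $E=E'=L^2(0,1)$,
with $\langle f,g\rangle=\int_0^1f(t)g(t)\,dt$. Weakly closed and norm closed
subspaces coincide, so this pair is $\K$ by Banach's closed range theorem. The
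module $E$ is torsion-free over a principal ideal domain, hence flat. The
module $E'$ is not divisible, since $1\notin tE'$, hence it is not injective.

\end{document}
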